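# Identifying the Most Probable Ranking of Potential Outcomes without Rank Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two recent counterfactual decision rules select the most probable ranking of $K$ potential outcomes (PoR) and the action most likely to be best (PoB). Their point identification has relied on rank invariance. We determine exactly when the *decisions* are identified without any assumption on the dependence among potential outcomes. A ranking is the most probable one under every compatible joint distribution if and only if $(K-1)^2$ explicit inequalities hold. These inequalities then give its exact worst-case lead over all $K!-1$ rivals. We also show that the joint identified set of PoB is the base polytope of an explicit polymatroid. The joint identified set of PoR has no such description: it can have infinitely many extreme points when $K=3$, and every convex body arises, up to scale, as a projection of one of its faces. Finally, we show that three natural variants of the PoR identification problem are computationally hard.

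## 1. Introduction

A randomized experiment with actions $1,\dots,K$ reveals the distribution of each potential outcome (PO) $Y_k$. It does not reveal how the POs are joined within a subject. This is harmless when actions are compared by their means, but it matters when they are compared subject by subject. Kawakami and Tian (2025) proposed two rules of the second kind, which maximize

$$
S_{PoR}(\boldsymbol r)=\mathbb P(Y_{r_1}>\dots>Y_{r_K})
\qquad\text{and}\qquad
S_{PoB}(a)=\mathbb P\big(Y_a>\max_{k\ne a}Y_k\big).
$$

They identified both metrics under rank invariance. Without it, they gave bounds and left their sharpening open.

A decision-maker needs the maximizer, and bounds on individual probabilities cannot settle whether it is identified. The probabilities of different rankings move together, so one ranking can always beat another even when their sharp intervals overlap. We therefore ask:

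> **(Question A).** *When does the experiment alone determine the most probable ranking?*
>
> **(Question B).** *Which vectors of PoB or PoR values are jointly compatible with the experiment?*

Our main result, Theorem 1, answers Question A for every $K$ and all continuous marginals. Only rivals obtained by moving a single action need to be checked, and each check is an explicit optimization over thresholds. Theorems 2 and 3 address Question B. Theorem 4 shows that the tractability in Theorem 1 is lost if we allow a fixed regret tolerance, add one binary covariate, or ask whether a ranking is *possibly* the most probable. All proofs are in Appendix A.

## 2. Illustrating Example

**Three classes.** An experiment finds the following score distributions. Each listed score is spread over an interval of radius $0.1$, so that the distributions are continuous.

| Class | Scores (probabilities) | Mean |
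|---|---|---|
| A | 53 (0.62), 48 (0.19), 10 (0.19) | 43.88 |
| B | 50 (1) | 50 |
| C | 47 (0.62), 52 (0.19), 90 (0.19) | 56.12 |

Let $x\in[0,0.38]$ be the unknown share of students with $Y_A<50<Y_C$. Then

$$S_{PoR}(A,B,C)=0.24+x,\qquad S_{PoR}(C,B,A)=x.$$

The sharp intervals, $[0.24,0.62]$ and $[0,0.38]$, overlap. However, each of the other four rankings requires a particular score of probability $0.19$. Hence $(A,B,C)$ leads every rival by at least $0.05$ under every joint distribution. The most probable ranking is identified, and it is the reverse of the ranking by means.

## 3. Notations and Backgrounds

Let $K\ge2$, let $[K]=\{1,\dots,K\}$, and let $\mathfrak R$ be the set of rankings of $[K]$. Write $\mu_k$ and $F_k$ for the law and the CDF of $Y_k$. For a vector $q$, write $q(S)=\sum_{k\in S}q_k$.

**Model.** We use the structural causal model $Y:=f_Y(X,U^Y)$, $X:=f_X(U^X)$, in which every action has positive probability.

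**Assumption 1 (Continuity).** Each $F_k$ is continuous.

**Assumption 2 (Exogeneity).** $Y_k$ is independent of $X$ for each $k$.

Both assumptions are in force throughout, so $F_k=F_{Y\mid X=k}$. Every coupling of the marginals is compatible with the data: take $U^Y=(Y_1,\dots,Y_K)$ independent of $U^X$.

**Identified sets.** Continuous marginals do not exclude ties between POs. A *ranked coupling* is a coupling together with a random ranking $\boldsymbol R$ such that $Y_{R_1}\ge\dots\ge Y_{R_K}$. Let $\mathcal P$ be the set of laws of $\boldsymbol R$, and $\mathcal Q$ the set of laws of $R_1$. Allowing ties in this way only takes a closure.

**Lemma 1.** *$\mathcal P$ is compact and convex. It is the closure of the set of vectors $(S_{PoR}(\boldsymbol r))_{\boldsymbol r\in\mathfrak R}$ generated by couplings without ties.*

**Definition 1 (Identified ranking).** Let

$$
D(\boldsymbol r,\boldsymbol s)=\min_{p\in\mathcal P}\{p(\boldsymbol r)-p(\boldsymbol s)\},
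\qquad
M(\boldsymbol r)=\min_{\boldsymbol s\ne\boldsymbol r}D(\boldsymbol r,\boldsymbol s).
$$

We say that $\boldsymbol r$ is *identified as the most probable ranking* if $M(\boldsymbol r)>0$.

**Earlier work on two actions.** Sharp bounds on $\mathbb P(Y_1>Y_2)$ follow from Makarov (1981) and Rüschendorf (1982); see also Fan and Park (2010) and Zhang and Richardson (2024). Lu, Zhang and Ding (2020) bound the difference between the probabilities of the two strict orders for ordinal outcomes. For $K=2$, Question A reduces to comparing the Makarov bound with $1/2$.

**Earlier work on many actions.** Lai and Robbins (1976) and Lin, Sun and Wang (2026) study the *values* of order statistics under fixed marginals. Meilijson (1991) and Natarajan, Song and Teo (2009) study the index of the maximum under particular extremal couplings. Côté and Wang (2026) bound effect probabilities when the order of the POs is assumed, and Turvey (2026) studies rankings of independent variables. To our knowledge, Question A has not been answered for $K\ge3$.

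## 4. Identification of the Most Probable Ranking

Relabel the actions so that $\boldsymbol r=(1,\dots,K)$.

**Definition 2 (Neighbors).** A ranking $\boldsymbol s\ne\boldsymbol r$ is *obtained by moving $a$* if deleting $a$ from $\boldsymbol r$ and from $\boldsymbol s$ leaves the same list. Let $\mathcal N(\boldsymbol r)$ be the set of rankings obtained by moving some action.

There are $K(K-1)$ moves. Each of the $K-1$ adjacent swaps arises twice, and every other neighbor arises once. Thus $|\mathcal N(\boldsymbol r)|=(K-1)^2$.

Pad $\boldsymbol s$ with two end markers to form $(0,s_1,\dots,s_K,K+1)$, and define

$$
E(\boldsymbol s)=\{(a,k):\ \boldsymbol s\text{ is obtained by moving }a,\text{ and }a\text{ is next to }k\text{ in the padded list}\}.
$$

This set has four elements for an adjacent swap, two for any other neighbor, and none otherwise.

Thresholds $\infty\ge t_0\ge\dots\ge t_K\ge-\infty$ divide the line into cells

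$$
I_0=(t_0,\infty),\qquad I_k=(t_k,t_{k-1}]\quad(k\in[K]),\qquad I_{K+1}=(-\infty,t_K].
$$

Define

$$
\Delta(\boldsymbol r,\boldsymbol s)=\max_{t_0\ge\dots\ge t_K}\Bigg\{\sum_{k=1}^K\mu_k(I_k)-(K-1)-\sum_{(a,k)\in E(\boldsymbol s)}\mu_a(I_k)\Bigg\}.\tag{1}
$$

**Theorem 1 (Identification of the most probable ranking).** *For every $\boldsymbol s\neq\boldsymbol r$, we have $D(\boldsymbol r,\boldsymbol s)\ge\Delta(\boldsymbol r,\boldsymbol s)$, with equality whenever $D(\boldsymbol r,\boldsymbol s)>0$. Consequently, $\boldsymbol r$ is identified as the most probable ranking if and only if*

$$
\Delta(\boldsymbol r,\boldsymbol s)>0\qquad\text{for all }\boldsymbol s\in\mathcal N(\boldsymbol r).\tag{2}
$$

*In that case $M(\boldsymbol r)=\min_{\boldsymbol s\in\mathcal N(\boldsymbol r)}\Delta(\boldsymbol r,\boldsymbol s)$.*

To interpret (1), call $Y_a$ a *stray* if it falls outside $I_a$. A subject with no stray has ranking $\boldsymbol r$. Each stray lowers the lead of $\boldsymbol r$ over $\boldsymbol s$ by at most one unit, unless it can produce $\boldsymbol s$ on its own, in which case it may cost two. The substance of the theorem is that, with the best thresholds, this count is exact whenever the lead is positive.

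**Example 1 (Every inequality is needed).** Fix $z_1>\dots>z_K$ and numbers $\epsilon_{\boldsymbol s}\ge0$, indexed by the neighbors, with sum $e\le1$. For each neighbor $\boldsymbol s$, choose a move that produces it. Place mass $\epsilon_{\boldsymbol s}$ of the moved action in the gap of $\{z_1,\dots,z_K\}$ to which it moves. Place the remaining mass of each action $a$ near $z_a$.

Thresholds that isolate the destination gap give $\Delta(\boldsymbol r,\boldsymbol s)\ge1-e-\epsilon_{\boldsymbol s}$. Making the displacements mutually exclusive gives $D(\boldsymbol r,\boldsymbol s)\le1-e-\epsilon_{\boldsymbol s}$, so both are equalities. If one $\epsilon_{\boldsymbol s}$ is $1/2$ and the others vanish, exactly that inequality in (2) fails. If all are slightly below $1/((K-1)^2+1)$, then $\boldsymbol r$ is identified although its probability may be only of order $K^{-2}$.

For computational statements, the marginals are histograms with rational masses on $J$ common bins.

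**Corollary 1 (Computation).** *Condition (2) can be checked in $O(K^3J)$ arithmetic operations. In polynomial time, one can decide whether any ranking is identified as the most probable, and if so return it with its exact margin.*

## 5. Joint Identified Sets of PoB and PoR

**The identified set of PoB.** For $S\subseteq[K]$, let

$$
\rho(S)=\min_{t\in[-\infty,\infty]}\Big\{\min_jF_j(t)+\sum_{k\in S}\big(1-F_k(t)\big)\Big\}.
$$

The next result is in the spirit of Border's (1991) characterization of winning probabilities in auctions. Here the dependence varies and the highest outcome always wins.

**Theorem 2 (Identified set of PoB).** *The function $\rho$ is nondecreasing and submodular, and*

$$
\mathcal Q=\{q\ge0:\ q([K])=1,\ \ q(S)\le\rho(S)\text{ for all }S\subseteq[K]\}.
$$

*Moreover:*

*(a) Action $a$ is the unique maximizer of every $q\in\mathcal Q$ if and only if $\rho([K]\setminus\{a\})+\rho(\{b\})<1$ for all $b\ne a$.*

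*(b) Action $a$ maximizes some $q\in\mathcal Q$ if and only if, for all $t$,*

$$\min_jF_j(t)+\sum_{k=1}^K\min\{\rho(\{a\}),\,1-F_k(t)\}\ge1.$$

**Remark (Covariates).** Suppose exogeneity holds given a covariate $W$ with finitely many values. Theorems 1 and 2 then apply within each stratum, which is the relevant setting for personalized decisions. The population identified sets are the weighted Minkowski sums of the stratum sets. Base polytopes add under such sums (Schrijver 2003, Ch. 44), so the description of $\mathcal Q$ holds with $\rho=\sum_w\mathbb P(W=w)\rho_w$.

**The identified set of PoR.** One might expect a similar finite description of $\mathcal P$ to lie behind Theorem 1. None exists.

**Theorem 3 (Geometry of the identified set of PoR).**

*(a) For $K=3$, there are marginals with $C^\infty$ densities for which $\mathcal P$ has infinitely many extreme points and is not semialgebraic.*

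*(b) For every $d\ge1$, there are $K$, a set $\mathfrak T\subseteq\mathfrak R$ and rankings $\boldsymbol r^1,\dots,\boldsymbol r^d$ with the following property. For every nonempty compact convex $C\subseteq[0,1]^d$, there are marginals with $C^\infty$ densities such that*

$$
\big\{(p(\boldsymbol r^1),\dots,p(\boldsymbol r^d)):\ p\in\mathcal P,\ p(\mathfrak T)=1\big\}=\frac{C}{4d+2}.
$$

Part (b) is reminiscent of the universality of three-way transportation polytopes (De Loera and Onn 2006). Here the number of actions depends only on $d$, and $C$ need not be a polytope.

## 6. Limits of Tractability

When $M(\boldsymbol r)\le0$, the number $-M(\boldsymbol r)$ is the worst-case regret of choosing $\boldsymbol r$. Theorem 1 makes the test $M(\boldsymbol r)>0$ easy, but the following variants are hard when $K$ is part of the input.

**Theorem 4 (Hardness).**

*(a) For every fixed $\delta\in(0,1/3]$, deciding whether $M(\boldsymbol r)>-\delta$ is coNP-hard.*

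*(b) Given the marginals in the two strata of a binary covariate, deciding whether $\boldsymbol r$ is identified as the most probable ranking in the whole population is coNP-hard.*

*(c) Deciding whether $\boldsymbol r$ maximizes some $p\in\mathcal P$ is #P-hard under polynomial-time Turing reductions.*

The proof of (c) adapts the argument of Gopalan, Nisan and Roughgarden (2015) for the polytope of Chow parameters.

## 7. Estimation

Suppose each arm provides at least $n$ i.i.d. observations. Let $\hat\Delta$ be (1) evaluated at the empirical distributions, and put

$$
\tau=(2K+4)\sqrt{\frac{\log(2K/\alpha)}{2n}}.
$$

**Corollary 2 (Finite-sample certificate).** *Report $\boldsymbol r$ if $\hat\Delta(\boldsymbol r,\boldsymbol s)>\tau$ for all $\boldsymbol s\in\mathcal N(\boldsymbol r)$. With probability at least $1-\alpha$, any reported ranking is identified as the most probable, and any ranking with $M(\boldsymbol r)>2\tau$ is reported.*

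The guarantee holds for all $K!$ rankings at once, so the candidate may be selected from the same data.

## 8. Conclusion

Theorems 1 and 2 tell a decision-maker, from the marginals alone, whether a PoR or PoB recommendation survives the removal of rank invariance. For PoB, this follows from a complete description of the identified set. For PoR, an exact and efficient criterion exists even though the identified set has no finite description. Two problems remain open: the analogue of (1) for the most probable list of the top $m$ actions, and the design of approximate minimax-regret rankings when (2) fails.

## Appendix A: Proof

### Lemma 1

Convexity follows by mixing. The ranked couplings form a tight family, and the condition $y_{R_1}\ge\dots\ge y_{R_K}$ is closed in $\mathbb R^K\times\mathfrak R$. This gives compactness.

To remove ties, condition on an event $\{\boldsymbol R=\boldsymbol r\}$ of positive probability. Let $Q_k$ be the conditional quantile function of $Y_{r_k}$. Then $Q_1\ge\dots\ge Q_K$, and each $Q_k$ is strictly increasing because the conditional laws are atomless.

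Let $U$ be uniform on $(0,1)$ and let $0<\epsilon<1/K$. If $U<1-K\epsilon$, set $Y'_{r_k}=Q_k(U+(K-k)\epsilon)$. Otherwise, draw the coordinates independently, each from its unused quantile levels. This preserves the conditional marginals, creates no ties, and gives ranking $\boldsymbol r$ with probability at least $1-K\epsilon$. Do this for every $\boldsymbol r$ and let $\epsilon\to0$. ∎

### Theorem 1

Fix $\boldsymbol s\ne\boldsymbol r=(1,\dots,K)$. For $y\in\mathbb R^K$, define

$$
c(y)=\begin{cases}0&\text{if }y_1>\dots>y_K,\\ 2&\text{if }y_{s_1}\ge\dots\ge y_{s_K},\\ 1&\text{otherwise.}\end{cases}
$$

This is the largest value of $1-\mathbb I(\boldsymbol R=\boldsymbol r)+\mathbb I(\boldsymbol R=\boldsymbol s)$ over rankings $\boldsymbol R$ compatible with $y$. Hence $1-D(\boldsymbol r,\boldsymbol s)$ is the maximum of $\mathbb E\,c(Y_1,\dots,Y_K)$ over couplings.

For $a\in[K]$ and $0\le k\le K+1$, put

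$$w_{ak}=\mathbb I(a\ne k)+\mathbb I\big((a,k)\in E(\boldsymbol s)\big).$$

Then $1-\Delta(\boldsymbol r,\boldsymbol s)$ is the minimum of $\sum_{a,k}w_{ak}\mu_a(I_k)$ over thresholds.

**Step 1: The lower bound.** Fix thresholds, and let $\kappa(x)$ be the index of the cell containing $x$. We claim that $c(y)\le\sum_aw_{a,\kappa(y_a)}$.

If there is no stray, then $c(y)=0$. If there are at least two, the right side is at least $2$. Suppose $y_a\in I_k$ is the only stray, so that the right side is at least $1$. If $c(y)=2$, the other actions appear in $\boldsymbol s$ in their original order, and $a$ is next to $k$. Thus $w_{ak}=2$. This proves the claim, and taking expectations gives $D\ge\Delta$.

**Step 2: Reduction to a finite grid.** Suppose $D>0$. Round the outcomes up to multiples of $1/n$ and clip them to $[-n,n]$. Let $G$ be the resulting grid, $\nu_a$ the resulting marginals, and $D_n$ the corresponding minimum over ranked couplings.

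Minimizers for $D_n$ form a tight sequence, and every weak limit is a ranked coupling of the $\mu_a$. Hence $\liminf D_n\ge D$. A partition of $G$ into ordered cells pulls back to a threshold partition of $\mathbb R$. It therefore suffices to find, whenever $D_n>0$, a nonincreasing map $\kappa:G\to\{0,\dots,K+1\}$ such that

$$
\sum_a\sum_{x\in G}\nu_a(x)\,w_{a,\kappa(x)}\le1-D_n.\tag{3}
$$

**Step 3: A normalized dual solution.** Linear programming duality gives functions $f_a:G\to\mathbb R$ with

$$
\sum_af_a(y_a)\ge c(y)\quad(y\in G^K),\qquad \sum_a\sum_x\nu_a(x)f_a(x)=1-D_n.\tag{4}
$$

Since $1-D_n<1$, an optimal coupling charges a point $z$ with $c(z)=0$, that is, $z_1>\dots>z_K$. Complementary slackness gives $\sum_af_a(z_a)=0$. After adding constants that sum to zero, we may assume $f_a(z_a)=0$ for every $a$.

Write $z[a\to x]$ for $z$ with coordinate $a$ replaced by $x$. For $a\ne b$, (4) now gives

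$$
f_a(x)\ge c(z[a\to x]),\qquad f_a(x)+f_b(y)\ge c(z[a\to x,\,b\to y]).\tag{5}
$$

We will construct a *random* nonincreasing $\kappa$ with

$$
\mathbb E\,w_{a,\kappa(y)}\le f_a(y)\qquad\text{for all }a\text{ and }y\in G.\tag{6}
$$

Some realization then satisfies (3). Rounding by a common random threshold is a standard device for cut problems (Bertsimas, Teo and Vohra 1999). The work is to show that it applies here.

Set $\kappa(z_k)=k$. For $a\ne k$, the point $z[a\to z_k]$ has a tie, so its cost is at least $1$. Its cost is $2$ if $(a,k)\in E(\boldsymbol s)$. Thus (6) holds at $y=z_k$.

**Step 4: The structure of a gap.** Put $z_0=\infty$ and $z_{K+1}=-\infty$. Fix $0\le k\le K$, and let $G_k=G\cap(z_{k+1},z_k)$. Define

$$m_a=\min(w_{ak},w_{a,k+1}),\qquad d_a=w_{a,k+1}-w_{ak}.$$

We prove two claims.

1. $f_a(x)\ge m_a$ for all $x\in G_k$.
2. All nonzero $|d_a|$ have a common value $\lambda\in\{1,2\}$. If $d_a>0>d_b$ and $x\le y$ lie in $G_k$, then
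$$f_a(x)+f_b(y)\ge m_a+m_b+\lambda.\tag{7}$$

For Claim 1, if $a\in\{k,k+1\}$, then $m_a=0$ and (5) suffices. For any other $a$, moving $a$ into the gap destroys the order $\boldsymbol r$, so $f_a(x)\ge1$. If $m_a=2$, then $\boldsymbol s$ is obtained by moving $a$ between $k$ and $k+1$, so $f_a(x)\ge2$.

For Claim 2, suppose first that $\boldsymbol s$ is the swap of actions $k$ and $k+1$. Then $d_k=2$ and $d_{k+1}=-2$. Moving any other action cannot produce $\boldsymbol s$, so all other $d_a$ vanish. The point $z[k\to x,\,k+1\to y]$ has cost $2$, which gives (7) with $\lambda=2$.

Now suppose $\boldsymbol s$ is not that swap. Then $d_k=1$ and $d_{k+1}=-1$, whenever these indices are actions. Any other action with a nonzero difference is of one of two types:

- $d_a=1$ and $m_a=1$. Then $\boldsymbol s$ is obtained by moving $a$, and the padded list contains $k,\,k+1,\,a$ consecutively.
- $d_b=-1$ and $m_b=1$. Then $\boldsymbol s$ is obtained by moving $b$, and the padded list contains $b,\,k,\,k+1$ consecutively.

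The two types cannot both occur. If they did, every pair inverted between $\boldsymbol r$ and $\boldsymbol s$ would contain both $a$ and $b$. Then $\boldsymbol s$ would be an adjacent swap of $a$ and $b$, whereas $k$ and $k+1$ lie between them.

So $\lambda=1$, and at most three kinds of pairs need to be checked:

| Pair | Test point | Cost | Right side of (7) |
|---|---|---|---|
| $(k,k+1)$ | $z[k\to x,\ k+1\to y]$ | $\ge1$ | $1$ |
| $(a,k+1)$ | $z[a\to x,\ k+1\to y]$ | $2$ | $2$ |
| $(k,b)$ | $z[k\to x,\ b\to y]$ | $2$ | $2$ |

In each row, (5) gives (7).

**Step 5: Rounding.** For $y\in G_k$, let

$$
H(y)=\min\Big(\{1\}\cup\Big\{\frac{f_a(x)-m_a}{\lambda}:\ d_a>0,\ x\in G_k,\ x\le y\Big\}\Big).
$$

This function is nonincreasing, and it takes values in $[0,1]$ by Claim 1. Draw $U$ uniformly from $(0,1)$. Set $\kappa(y)=k+1$ if $U<H(y)$, and $\kappa(y)=k$ otherwise. Doing this in every gap gives a nonincreasing map on $G$. We check (6) on $G_k$.

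- If $d_a=0$, then $\mathbb E\,w_{a,\kappa(y)}=m_a\le f_a(y)$.
- If $d_a>0$, then $\mathbb E\,w_{a,\kappa(y)}=m_a+\lambda H(y)\le f_a(y)$ by the definition of $H$.
- If $d_b<0$, then $\mathbb E\,w_{b,\kappa(y)}=m_b+\lambda(1-H(y))$. This is at most $f_b(y)$, by Claim 1 if $H(y)=1$ and by (7) otherwise.

This proves (6). Hence $D=\Delta$ whenever $D>0$.

**Step 6: All rivals.** For a non-neighbor, $E(\boldsymbol s)$ is empty, so its value of $\Delta$ is at least that of every neighbor. Thus $M(\boldsymbol r)\ge\min_{\boldsymbol s\in\mathcal N(\boldsymbol r)}\Delta(\boldsymbol r,\boldsymbol s)$. If $M(\boldsymbol r)>0$, then $D=\Delta$ for every rival, so equality holds. ∎

### Corollary 1

When each threshold is confined to a given bin, the objective in (1) is affine, and the vertices of the feasible region have all thresholds at bin edges. Thus $\Delta$ is found by assigning the $J$ bins monotonically to $K+2$ cells at least total cost.

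Placing bin $B$ in cell $k$ costs $\sum_aw_{ak}\mu_a(B)$. This takes $O(1)$ operations once the totals $\sum_a\mu_a(B)$ are stored. Dynamic programming therefore takes $O(KJ)$ operations per neighbor.

An identified ranking must be the unique mode under the coupling $Y_k=F_k^{-1}(U)$, with ties broken by index. The quantile functions are piecewise linear, so this ranking law can be computed in polynomial time from their breakpoints and pairwise crossings. Test one of its modes using (2). ∎

### Theorem 2

**Necessity.** If $R_1\in S$, then either all POs are at most $t$, or $Y_k>t$ for some $k\in S$. Hence $q(S)\le\rho(S)$.

**Sufficiency.** Suppose $q$ satisfies the inequalities. We let action $k$ win on its top $q_k$ quantiles. Disjoint upper-tail events of this kind also appear in Lai and Robbins (1976) and Lin, Sun and Wang (2026).

Put $G_k(t)=(F_k(t)-1+q_k)_+$. The inequality for $S=\{k:G_k(t)>0\}$ gives $\sum_kG_k(t)\le\min_jF_j(t)$. Draw $(A,Z)$ with $\mathbb P(A=k,Z\le t)=G_k(t)$, and set $Y_A=Z$. If $q_j<1$, the conditional CDF of $Z$ given $A\ne j$ is continuous and satisfies

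$$
\frac{\sum_{k\ne j}G_k}{1-q_j}\le\frac{F_j-G_j}{1-q_j}.
$$

The right side is also a CDF. On $\{A\ne j\}$, let $Y_j$ be the quantile transform of $Z$ to this CDF. Then $Y_j\le Z$ and $Y_j\sim\mu_j$. Ranking $A$ first shows that $q\in\mathcal Q$.

**Submodularity.** Clearly $\rho$ is nondecreasing, $\rho(\emptyset)=0$ and $\rho([K])=1$. Let $t$ and $t'$ attain $\rho(S)$ and $\rho(T)$, where without loss of generality $t\le t'$. Use $t$ for $S\cap T$ and $t'$ for $S\cup T$. The terms with $k\in S\setminus T$ can only decrease, and the others are unchanged. Hence $\rho(S\cap T)+\rho(S\cup T)\le\rho(S)+\rho(T)$.

**Parts (a) and (b).** We use two results of Edmonds (1970) on $P_\rho=\{x\ge0:x(S)\le\rho(S)\text{ for all }S\}$.

- For any ordering of $[K]$, the vector of successive increments of $\rho$ belongs to $P_\rho$.
- For $u\ge0$, every maximal element of $\{x\in P_\rho:x\le u\}$ has coordinate sum $\min_S\{\rho(S)+u([K]\setminus S)\}$.

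Every $q\in\mathcal Q$ has $q_b\le\rho(\{b\})$ and $q_a\ge1-\rho([K]\setminus\{a\})$. An ordering with $b$ first and $a$ last attains both bounds, which proves (a).

For (b), let $\theta=\rho(\{a\})$. The stated condition is equivalent to

$$\min_S\{\rho(S)+\theta(K-|S|)\}\ge1.$$

If $a$ maximizes $q$, then all $q_k\le\theta$, so this holds. Conversely, start from the point of $P_\rho$ with $x_a=\theta$ and all other coordinates zero. Extend it to a maximal point with all coordinates at most $\theta$. Under the condition, that point has sum $1$, and $a$ maximizes it. ∎

### Theorem 3

We use *block marginals*. These are given by disjoint unit intervals, listed from high to low, each carrying mass of a single action with a smooth bump density. Ties are impossible, and the ranking depends only on which blocks contain the POs.

**(a)** Round $n\ge1$ consists of blocks for actions $1,2,3$, in this order, each of mass $2^{-n}$. Consider the face of $\mathcal P$ supported on $\{123,132,213\}$. We show that on this face, for $0\le v\le1/4$,

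$$
\max\{p(132):\ p(213)=v\}=\sum_{n\ge2}\min(2^{-n},v).\tag{8}
$$

Let $b_n$ separate rounds $n-1$ and $n$. Since $F_1(b_n)=F_2(b_n)$,

$$\mathbb P(Y_1>b_n>Y_2)=\mathbb P(Y_2>b_n>Y_1)\le v.$$

A subject with ranking $132$ and $Y_2$ in round $n$ must have $n\ge2$ and $Y_1>b_n>Y_2$. Such subjects have mass at most $\min(2^{-n},v)$, which gives the upper bound.

For attainment, put $g_n=\min(2^{-n},v)$, so that $g_1=g_2=v$. For each $n\geq1$, assign:

- mass $2^{-n}-g_n$ to subjects with all three POs in round $n$;
- mass $g_{n+1}$ to subjects with $Y_1,Y_3$ in round $n$ and $Y_2$ in round $n+1$;
- mass $g_n-g_{n+1}$ to subjects with $Y_1,Y_3$ in round $n$ and $Y_2$ in round $1$.

The marginals are correct, and the three groups have rankings $123$, $132$ and $213$. This proves (8). The function in (8) has infinitely many corners, which is impossible if $\mathcal P$ is semialgebraic. In particular, $\mathcal P$ is not a polytope.

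**(b) Step 1: A banded system.** Let $h=8d$. We first express $C$ as the projection, onto the first $d$ coordinates, of the solution set of a system

$$
0\le x_n\le u_n,\qquad\sum_{j=\max(1,n-h)}^na_{nj}x_j=b_n\qquad(n\ge1),\tag{9}
$$

where $a_{nj}\in\{-1,0,1\}$ and $\sum_nu_n\le4d+2$.

Enumerate the nonzero integer vectors $\alpha_1,\alpha_2,\dots$, and let $\beta_m=\max_{x\in C}\langle\alpha_m,x\rangle$. The inequalities $\langle\alpha_m,x\rangle\le\beta_m$ define $C$. Start with a working vector $v=x\in[0,1]^d$, and introduce new variables by two kinds of steps.

- A *halving* introduces $v'$ and $v''$ with $v'=v''$ and $v'+v''=v$. Then $v'$ becomes the working vector.
- An *addition* introduces a fresh copy of $v$, together with a new partial sum equal to the previous one plus or minus one coordinate of $v$.

In round $m$, halve until $v=\delta_mx$ with $\delta_m(1+\|\alpha_m\|_1)^2\le2^{-m}$. Then compute $\langle\alpha_m,v\rangle$ by $\|\alpha_m\|_1$ additions, starting from zero. Confine copies at scale $\delta$ to $[0,\delta]$, and bound partial sums by $\delta_m\|\alpha_m\|_1$ in absolute value. Also bound the final sum above by $\delta_m\beta_m$.

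This system is solvable exactly for $x\in C$. The ranges have total length $d$ for the original variables, at most $2d$ for halvings, and at most $d+2$ for additions.

Translate all lower bounds to zero. Give the initial vector and each step $4d$ consecutive indices, the first $2d$ for variables and the last $2d$ for equations. Fill unused places with variables fixed at zero and equations $0=0$. This gives (9). The first $d$ variables appear only in the first halving, so their columns are nonzero and do not depend on $C$.

**Step 2: Encoding by rankings.** Define the *kind* of variable $j$ as

$$\gamma(j)=\big(j\bmod(h+1),\ (a_{j+i,j})_{i=0}^h,\ \min(j,d+1)\big).$$

The set of possible kinds is finite and depends only on $d$. The actions are:

- an opener $o_\gamma$ and a closer $c_\gamma$ for each possible kind;
- actions $e_0,\dots,e_h$, with subscripts read modulo $h+1$;
- a separator $\star$.

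Let $\epsilon=1/(4d+2)$. Begin with one spare block for each action other than $\star$, in a fixed order. Next place $\star$, with mass $1$. Then, at each stage $n=1,2,\dots$, place:

1. $o_{\gamma(n)}$, with mass $\epsilon u_n$;
2. $e_n$, with mass $\epsilon\big(b_n+\sum_{j:a_{nj}=-1}u_j\big)$;
3. $c_{\gamma(n-h)}$, with mass $\epsilon u_{n-h}$, if $n>h$.

Since (9) is solvable, the second mass lies between $0$ and $\epsilon\sum_{j=\max(1,n-h)}^nu_j$. So each action has total mass at most $1$ below $\star$. Its spare block receives the remainder.

A ranking in $\mathfrak T$ lists some actions in the fixed order, then $\star$, and then a *tail* of the remaining actions. The tail is either empty or specified by a kind $\gamma=\gamma(j)$ and a sign $\sigma=\pm1$. In the latter case it consists of $o_\gamma$, then those $e_{j+i}$ with $a_{j+i,j}=\sigma$ in increasing order of $i\in\{0,\dots,h\}$, and then $c_\gamma$. We include these tails for all possible kinds, so $\mathfrak T$ does not depend on $C$.

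Suppose $p(\mathfrak T)=1$. Below $\star$, the blocks of $o_\gamma$ and $c_\gamma$ alternate in pairs of equal mass. Subjects using the first closer must use the first opener, and they exhaust it. By induction, the opener and closer of variable $j$ are used by the same cohort of subjects, of mass $\epsilon u_j$. Between these two blocks lie exactly the $e$-blocks of stages $j,\dots,j+h$, one for each residue.

Let $\epsilon x_j$ be the mass of this cohort with sign $+1$. If column $j$ is zero, the two tails coincide and any split will do. The mass constraint on the $e$-block of stage $n$ is

$$
\sum_{j:a_{nj}=1}x_j+\sum_{j:a_{nj}=-1}(u_j-x_j)=b_n+\sum_{j:a_{nj}=-1}u_j,
$$

which is equation $n$ of (9).

Conversely, any solution of (9) defines such cohorts. Give the remaining subjects the empty tail, and put all unused POs in their spare blocks. This is a coupling supported on $\mathfrak T$.

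Each $j\le d$ has a kind of its own. Let $\boldsymbol r^j$ be the ranking of that kind with sign $+1$. Then $p(\boldsymbol r^j)=\epsilon x_j$, as required. ∎

### Theorem 4

**Construction for (a) and (b).** Take a 3-CNF formula and an integer $\ell\ge6$. We build a word in which every action occurs $\ell$ times. Each occurrence is a histogram bin of mass $1/\ell$, listed from high to low.

There is one action for each variable and one for each clause. For each of the two literals of a variable $x$, form a segment that begins and ends with $x$. Between these two letters, write $CC$ for every clause $C$ containing that literal. Add one-letter segments until all these actions occur $\ell$ times. Separate consecutive segments by *guards*, each of which is a new action repeated $\ell$ times.

Let $U^*=\max_{\boldsymbol s}\max_{p\in\mathcal P}p(\boldsymbol s)$. We claim that

$$
U^*\ge2/\ell\ \text{ if the formula is satisfiable},\qquad U^*\le1/\ell\ \text{ otherwise}.\tag{10}
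$$

For fixed $\boldsymbol s$, maximizing $\ell p(\boldsymbol s)$ is a maximum-flow problem. The vertices are occurrences, with capacity $1$, and each occurrence of $s_k$ is joined to the later occurrences of $s_{k+1}$. Unused mass can be coupled arbitrarily. By flow integrality, the value is the largest number of disjoint copies of $\boldsymbol s$ as a subsequence.

Some ranking has two disjoint copies if and only if we can choose two occurrences of each action so that no chosen pair is nested inside another. Indeed, non-nesting means that the first occurrences and the second occurrences appear in the same order. This view of shuffles is also used by Buss and Soltys (2014).

A chosen pair cannot straddle a guard. Hence each variable chooses one of its two literal segments; declare that literal false. Each clause must choose a pair $CC$ inside a segment that was not chosen, that is, a true literal. Conversely, a satisfying assignment gives such a choice. This proves (10).

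Let $\boldsymbol r$ list two guards in the order opposite to the word. Then $p(\boldsymbol r)=0$ for all $p\in\mathcal P$, so $M(\boldsymbol r)=-U^*$.

**(a)** Take $\ell=\lfloor2/\delta\rfloor$, so that $1/\ell<\delta\le2/\ell$. Then $M(\boldsymbol r)>-\delta$ if and only if the formula is unsatisfiable.

**(b)** Take $\ell=6$, and use these marginals in a stratum of probability $4/5$. In the other stratum, use separated supports that force $\boldsymbol r$. The population margin is $1/5-4U^*/5$. It is at least $1/15$ if the formula is unsatisfiable, and at most $-1/15$ otherwise.

**(c)** Given $q\in[0,1]^n$, place $n$ pairs of actions in $n$ disjoint ranges. The $i$th range has blocks $a_i,b_i,a_i$ with masses $q_i,1,1-q_i$. Possible rankings correspond to points of $\{0,1\}^n$, and $\mathcal P$ corresponds to all laws with mean $q$. Let $\boldsymbol r$ correspond to $0$.

The problem in (c) is then membership of $q$ in the set $Z$ of means of laws having $0$ as a mode. Decomposing a mass function into its level sets shows that such laws are exactly the mixtures of uniform laws on sets containing $0$. Thus

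$$
Z=\operatorname{conv}\Big\{\frac1{|A|}\sum_{x\in A}x:\ 0\in A\subseteq\{0,1\}^n\Big\}.
$$

This polytope lies in the unit cube. It contains the simplex $\{q\ge0:\sum_i q_i\le1/2\}$, and hence an explicit ball of radius $1/(4n)$.

For a convex body with given inner and outer balls, a membership oracle permits linear optimization to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$ (Grötschel, Lovász and Schrijver 1988, Section 4.3). The maximum of an integer linear function on $Z$ has denominator at most $2^n$. An oracle for (c) therefore computes that maximum exactly.

We reduce from the #P-hard knapsack counting problem. Given positive integers $v_1,\dots,v_m$ with sum $V$ and an integer $b\ge0$, it asks for the number of $x\in\{0,1\}^m$ with $\langle v,x\rangle>b$. This number is $g(b)-g(b+1)$, where

$$g(b)=\sum_{x\in\{0,1\}^m}(\langle v,x\rangle-b)_+.$$

It suffices to compute $g(b)$ for $b<V$, in which case $g(b)\ge1$. Choose the least $k$ with $2^k>V+b$, and let $n=1+m+k$. For an integer $T>V$, let $w=(T,v,0,\dots,0)\in\mathbb Z^n$. Then

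$$
\begin{aligned}
\max_{q\in Z}\langle w,q\rangle\le T+b
&\iff\sum_{x\in A}(\langle w,x\rangle-T-b)\le0\ \text{ for all }A\ni0\\
&\iff 2^kg(b)\le T+b.
\end{aligned}
$$

The last step holds because the largest sum uses $0$ and all points with a positive summand, and these points have first coordinate $1$. Binary search over $V<T\le2^nV$ finds the least feasible value, $T=2^kg(b)-b$. This determines $g(b)$. ∎

### Corollary 2

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\mathbb P(\|\hat F_k-F_k\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}$. By a union bound, with probability at least $1-\alpha$, all $K$ errors are at most $\tau/(2K+4)$.

The two cells associated with a moved action in $E(\boldsymbol s)$ are consecutive. Hence the objective in (1) involves at most $K+2$ interval probabilities. On the event above, $|\hat\Delta-\Delta|\le\tau$ for all $\boldsymbol r$ and $\boldsymbol s$. Both claims now follow from Theorem 1. ∎
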